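# Learning the Long-Term Statistics of Hyperbolic Flows from Vector Field Samples: Minimax Exponents and Rényi Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the long-term behavior of a uniformly hyperbolic attractor can be learned from $N$ samples of its vector field. The field lives on a known closed $m$-manifold and is known to be $C^s$, for an integer $s>2+m/2$. It is sampled at independent points with a smooth positive density. Under Gaussian noise, at every $C^\infty$ field with such an attractor, the local minimax rate for the Sinai–Ruelle–Bowen (SRB) measure in a negative Sobolev norm has exponent
$$\theta=\frac{s-1}{2s+m-D_q},\qquad q=\frac1{1-\theta},$$
where $D_q$ is the lower Rényi dimension of that measure. The same holds for the average of a generic observable. This exponent is also attained for the Kolmogorov–Sinai entropy, and is optimal at a dense set of fields. Topological entropy and periods of closed orbits obey the same law with $s$ in the numerator and a different invariant measure. For exact samples, all exponents are multiplied by $1+2s/m$. If the locations of noisy samples can be chosen, the exponent for the SRB measure is $(s-1)/(2s)$ in every dimension.

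## 1. Introduction

Let a vector field $V$ on a closed $m$-dimensional manifold $\mathcal M$ generate the flow
$$\dot x(t)=V(x(t)),$$
and suppose that we see $V$ only through its values, possibly noisy, at $N$ random points. If the flow is chaotic, the orbits of a model fitted to these data soon separate from the true ones. The model is then judged by long-term quantities, such as its invariant measure, Lyapunov exponents, entropy and periodic orbits. We ask how accurately these can be learned.

Learning $V$ itself is a problem of nonparametric regression. For $C^s$ fields and noisy values, the optimal error is of order $N^{-s/(2s+m)}$ [20]. Guarantees for other observation schemes appear in [13, 15]. Das, Giannakis, Gu and Slawinska [7] learn $V$ in a space of intrinsic vector fields supplied by the spectral exterior calculus (SEC) [3]. They prove convergence in the Hodge ($L^2$) norm and bound the short-time orbit error. They leave open how well invariant measures, periodic orbits and Lyapunov spectra can be reconstructed, and they single out structurally stable systems as the natural setting.

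The usual approach to such questions is to transfer an error bound from the model to its long-term behavior. This is done for diffusions in [23]. For deterministic systems, the role of derivatives of the model is studied in [2, 16]. For hyperbolic flows, the invariants above are known to depend differentiably on the vector field [6, 14, 19]. These results do not identify the best possible accuracy, and we know of no earlier minimax rates for these invariants in the present sampling model.

### 1.1. Our approach

We consider uniformly hyperbolic attractors of any dimension, on a known manifold, with an integer smoothness index $s>2+m/2$. To each invariant we attach an invariant probability measure $\pi$, its *carrier*, and an integer $k$, its *order*.

| Invariant $\Theta$ | Carrier $\pi$ | Order $k$ |
|---|---|---|
| SRB average $\mu(f)$ of a smooth observable $f$ | SRB measure $\mu$ | 1 |
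| Sums $\chi^+$, $\chi^-$ of the positive and of the negative Lyapunov exponents of $\mu$ | SRB measure $\mu$ | 1 |
| Topological entropy | measure of maximal entropy | 0 |
| Period of a closed orbit | invariant measure on that orbit | 0 |

*Table 1. The invariants under study. By Pesin's formula, $\chi^+$ is the Kolmogorov–Sinai entropy of $\mu$.*

Let $D_q(\pi)$ be the lower Rényi dimension of the carrier, and let $\theta$ solve
$$\theta=\frac{s-k}{2s+m-D_q(\pi)},\qquad q=\frac1{1-\theta}.\tag{1.1}$$
Our main result, Theorem 5.1, gives an estimator with error $N^{-\theta+o(1)}$ from noisy samples and $N^{-(1+2s/m)\theta+o(1)}$ from exact samples. It also shows that no larger exponent is possible, in the local minimax sense, in the following cases:

- for the invariants of order zero, at every such field;
- for the SRB measure and generic SRB averages, at every such $C^\infty$ field;
- for $\chi^\pm$, at a dense set of such fields.

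Formula (1.1) has three consequences for SRB statistics. First, the rate $N^{-1/2}$ is out of reach with noisy samples for every finite $s$, even for a single generic average. Second, with noise the dimension of $\mathcal M$ enters only through the codimension $m-D_q$, which is at most the number of contracting directions. Third, the statistics can be learned faster than the vector field exactly when $D_q>2+m/s$.

The proof studies the derivative of $\Theta$ with respect to $V$. The main step, Lemma 3.3, shows that a suitable perturbation of size $h$ on a ball of radius $h$ changes an SRB average by nearly the SRB mass of that ball. Chaos therefore costs one full derivative. The perturbations that are hardest to detect occupy few balls of large mass, and balancing the number of balls against their mass produces $D_q$.

The estimator corrects a fitted model by a linear combination of the SEC coefficients of its residual. This construction combines the modulus of continuity method of Donoho and Liu [8, 9] with one-step bias correction, as in [12]. The treatment of exact samples builds on Bakhvalov's analysis of randomized quadrature [1].

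### 1.2. Plan of the paper

Section 2 states the assumptions. Section 3 analyzes the response of the invariants to perturbations. Section 4 defines the estimator, and Section 5 states and proves the minimax theorems. Section 6 gives examples and Section 7 discusses limitations. Appendix A proves the basic response estimates.

## 2. Preliminaries and notation

Let $\mathcal M$ be a smooth, closed, connected, orientable Riemannian manifold with volume measure $\nu$. We write $(\lambda_i,\phi_i)$ for its Laplace–Beltrami eigenpairs, $\mathbb H$ for the Hilbert space of square-integrable vector fields, and $\|\cdot\|_j$ for the $C^j$ norm. An *$h$-net* is a maximal $h$-separated subset. Positive constants $c,C$ may change from line to line.

**Assumption 1.** The vector field $V$ is $C^s$, where $s>2+m/2$ is an integer.

**Assumption 2.** The flow $\Phi^t$ of $V$ has a hyperbolic attractor $\Lambda$. That is:

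- $\Lambda$ is compact and transitive, contains no equilibrium, and is not a single closed orbit;
- there is an invariant splitting $T_\Lambda\mathcal M=E^u\oplus\mathbb RV\oplus E^s$, with $E^u$ uniformly expanded and $E^s$ uniformly contracted;
- $\Lambda=\bigcap_{t\ge0}\Phi^t(U)$ for an open set $U$ with $\Phi^t(\overline U)\subset U$ for $t>0$.

The case $\Lambda=\mathcal M$ is allowed. The assumptions force $m\ge3$ and $s\ge4$.

We use the following standard facts [5, 10]. Every $C^s$ field $W$ that is $C^1$-close to $V$ has an attractor in $U$, orbit equivalent to $\Lambda$, with a unique SRB measure $\mu_W$. Thus the invariants $\Theta(W)$ and carriers $\pi_W$ of Table 1 are defined near $V$. The bundles $E^u$ and $E^{cs}=\mathbb RV\oplus E^s$ are Hölder continuous on $\Lambda$. Local strong unstable manifolds $\mathcal W^u(x)$ and local weak stable manifolds are as smooth as $V$, with uniform bounds. The conditional measures of $\mu_V$ on local unstable manifolds have densities bounded above and below.

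**Assumption 3.** The data are $(x_n,v_n)_{n\le N}$, where $v_n=W(x_n)+\sigma e_n$ for an unknown field $W$. The $x_n$ are independent, with a known smooth positive density $p$. Given the $x_n$, the $e_n\in T_{x_n}\mathcal M$ are independent standard Gaussian vectors. The noise level $\sigma\ge0$ is fixed and known.

The case $\sigma=0$ is the type of data used in [7]. To treat both cases at once, put
$$\varepsilon_N=\begin{cases}N^{-1/2},&\sigma>0,\\ N^{-1/2-s/m},&\sigma=0,\end{cases}\qquad h_N=\varepsilon_N^{2/(2s+m)}.$$
Up to logarithms, $h_N^s$ is the accuracy with which the field can be learned. Since our exponents depend on $V$, we work on the neighborhoods
$$\mathcal N_N(V,R)=\{W:\|W-V\|_s\le R,\ \|W-V\|_0\le Rh_N^s\}.$$

**Definition 2.1.** A sequence of estimators $\hat\Theta_N$, possibly randomized, *attains* $\beta$ at $V$ if, for every $R$,
$$\sup_{W\in\mathcal N_N(V,R)}\mathbb P_W\big(|\hat\Theta_N-\Theta(W)|>\varepsilon_N^{2\beta}\big)\longrightarrow0.$$
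The *minimax exponent* of $\Theta$ at $V$ is the supremum of the attainable $\beta$.

For the whole SRB measure we use the same definition, with the error measured by the negative Sobolev norm
$$\|\hat\mu-\mu_W\|_*^2=\sum_i(1+\lambda_i)^{-m-4}\,|\hat\mu(\phi_i)-\mu_W(\phi_i)|^2 .$$

Finally, let $\pi$ be a probability measure on $\mathcal M$ and $\{y_i\}$ an $h$-net of its support. Its lower Rényi dimensions [11] are
$$D_q(\pi)=\liminf_{h\to0}\frac{\log Z_q(h)}{(q-1)\log h}\quad(q>1),\qquad Z_q(h)=\sum_i\pi(B(y_i,h))^q .$$
Changing the net, or enlarging the balls by a fixed factor, changes $Z_q(h)$ by a bounded factor. The function $D_q$ takes values in $[0,m]$ and is nonincreasing. It is continuous because $(q-1)D_q$ is concave. Hence
$$\beta\mapsto\beta\,\big(2s+m-D_{1/(1-\beta)}(\pi)\big)$$
is continuous and strictly increasing on $(0,1)$. It tends to $0$ at $0$ and is at least $s$ at $1/2$. So (1.1) has a unique solution, which we denote by $\theta_k(\pi)\in(0,1/2]$.

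## 3. Response framework

### 3.1. Derivatives of the invariants

The differentiability in the next proposition is classical [6, 14, 19], and (3.3) is a form of Ruelle's response formula. What we need is the precise dependence of the bounds on the perturbation.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold. For every $R$ there is $\delta>0$ such that each invariant in Table 1 is differentiable on $\{W:\|W-V\|_s<R,\ \|W-V\|_1<\delta\}$. For $W$ and $W+Y$ in this set and all integers $\ell\ge1$, its derivative $L_W$ satisfies*
$$|L_WX|\le C\ell\int\sum_{i\le k}|\nabla^iX|\,d\pi_W+Ce^{-c\ell}\|X\|_s,\tag{3.1}$$
$$|(L_{W+Y}-L_W)X|\le C\ell^2\sum_{i=0}^2\|X\|_i\|Y\|_{2-i}+Ce^{-c\ell}\|X\|_s\|Y\|_s.\tag{3.2}$$

*For $\Theta(W)=\mu_W(f)$, the constant $C$ can be taken proportional to $\|f\|_3$, and the derivative $L^f$ satisfies*
$$L^f_VX=-\int\operatorname{tr}(P^u\nabla X)\,I_{f,\ell}\,d\mu_V+O\Big(\|f\|_3\big(\ell\,\mu_V(|X|)+e^{-c\ell}\|X\|_s\big)\Big).\tag{3.3}$$
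*Here $P^u$ is the projection onto $E^u$ along $E^{cs}$, and*
$$I_{f,\ell}(x)=\int_{-T^-(x)}^{T^+(x)}\big(f(\Phi^tx)-\mu_V(f)\big)\,dt,$$
*for measurable times $c\ell\le T^\pm\le C\ell$ that do not depend on $f$.*

*For the two invariants of order zero and every smooth function $\psi$,*
$$|L_V(\psi V)|=\Theta(V)\,|\pi_V(\psi)|.\tag{3.4}$$

*Proof.* See Appendix A. ∎

Taylor's theorem and the equivalence of norms on polynomials of degree less than $s$ give, for $0<h\le1$ and $i\le s$,
$$|\nabla^iX(x)|\le Ch^{-i}\big(A_h(x)+h^s\|X\|_s\big),\qquad A_h(x)^2=h^{-m}\int_{B(x,h)}|X|^2d\nu.\tag{3.5}$$
Call $X$ *$h$-small* if $\|X\|_i\le Ch^{s-i}$ for $0\le i\le s$. By (3.5), a field with $\|X\|_s\le C$ is $h$-small as soon as $\|X\|_0\le Ch^s$ or $\|X\|_{\mathbb H}\le Ch^{s+m/2}$.

Suppose that $W-V$, $X$ and $Y$ are $h$-small and that $h$ is small. Taking $\ell$ to be a large multiple of $\log(1/h)$ in (3.2) gives
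$$|(L_{W+Y}-L_W)X|+|\Theta(W+X)-\Theta(W)-L_WX|\le Ch^{2s-2}\log^2(1/h)\le C\big(h^{s+m/2}\big)^{1+\kappa}\tag{3.6}$$
for some $\kappa>0$, because $s>2+m/2$.

### 3.2. An upper bound for the modulus

The difficulty of estimating $\Theta$ is measured by the modulus
$$\omega_W(\varepsilon)=\sup\{|L_WX|:\|X\|_s\le1,\ \|X\|_{\mathbb H}\le\varepsilon\}.$$

**Proposition 3.2.** *Under Assumptions 1 and 2, for every $0<\beta<\theta_k(\pi_V)$ we have $\omega_V(\varepsilon)\le C\varepsilon^{2\beta}$ for $\varepsilon\le1$. For SRB averages, $C$ is proportional to $\|f\|_3$.*

*Proof.* Let $X$ be admissible in the definition of $\omega_V(\varepsilon)$. For dyadic $h\le1$, put
$$E_h=\{x\in\operatorname{supp}\pi_V:A_h(x)>h^s\}.$$
The set $E_1$ is empty. If a point of the support lies in no $E_h$, then $X$ and $\nabla X$ vanish there by (3.5). Otherwise take the largest $h$ with $x\in E_h$ and apply (3.5) at scale $2h$. This gives
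$$\int\sum_{i\le k}|\nabla^iX|\,d\pi_V\le C\sum_hh^{s-k}\,\pi_V(E_h).$$

If a net ball $B(y_i,h)$ meets $E_h$, then $\int_{B(y_i,2h)}|X|^2d\nu>h^{2s+m}$. So at most $C\varepsilon^2h^{-2s-m}$ net balls meet $E_h$. Hölder's inequality with $q=1/(1-\beta)$ yields
$$\pi_V(E_h)\le C(\varepsilon^2h^{-2s-m})^\beta Z_q(h)^{1/q}\le C\varepsilon^{2\beta}\,h^{-\beta(2s+m-D_q)-o(1)}.$$
The sum over $h$ converges because $\beta(2s+m-D_q)<s-k$. Now use (3.1) with $\ell$ a large multiple of $\log(2/\varepsilon)$. The logarithm is absorbed by starting from a slightly larger $\beta$. ∎

### 3.3. Amplification of localized perturbations

We next show that the derivative in (3.1) is really lost, on every ball that satisfies a doubling condition and is not too light. Write $\mu=\mu_V$.

**Lemma 3.3.** *Let $V$ be $C^\infty$ and satisfy Assumption 2. There are $C_0\ge2$ and $\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0)$, all $C_1\ge1$ and all sufficiently small $h$.*

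*There is a family $\mathcal F$ of at most $Ch^{-2m\eta}$ smooth functions, with $\|f\|_j\le C_jh^{-2j\eta}$ for all $j$, that has this property. Whenever $x_0\in\Lambda$ and*
$$h^{2m}\le a\le\mu(B(x_0,h))\le\mu(B(x_0,C_0h))\le C_1a,\tag{3.7}$$
*there are $f\in\mathcal F$ and a smooth field $X$ supported in $B(x_0,C_0h)$ such that*
$$\|X\|_j\le Ch^{1-j(1+2\eta)}\quad(0\le j\le s),\qquad L_V^fX\ge c\,h^{2m\eta}a.$$

The field $X$ will move mass between two thin slabs. The function $f$ will detect a tube that one slab passes through and the other rarely visits.

*Proof.* Let $\alpha\le1$ be a Hölder exponent of $E^u$ and $E^{cs}$. Put
$$\eta_0=\frac{\alpha}{2m+6},\qquad\rho=h^{2\eta},\qquad\ell=\lceil A\log(1/h)\rceil,$$
where $A$ is a large constant. Fix $t_0>0$ so small that $(t,y)\mapsto\Phi^ty$ is uniformly bi-Lipschitz on the sets $[0,t_0]\times\mathcal W^u(x)$, $x\in\Lambda$.

For each $y$ in a $\rho$-net of $\mathcal M$, choose a smooth $f_y:\mathcal M\to[0,1]$ with $\|f_y\|_j\le C_j\rho^{-j}$. We require that it equal $1$ on $\Phi^{[0,t_0]}B(y,2\rho)$ and vanish outside the $\rho$-neighborhood of that set. These functions form $\mathcal F$.

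Near $x_0$ we use the rescaled coordinates $(u,w)\mapsto\exp_{x_0}(h(u+w))$, with $u\in E^u(x_0)$ and $w\in E^{cs}(x_0)$. Let $\iota(u)$ be the point of $\mathcal W^u(x_0)$ with first coordinate $u$.

*Step 1: stretching an unstable disc.* For $|u|\le2$, put
$$G_t(u)=\exp^{-1}_{\Phi^tx_0}\big(\Phi^t\iota(u)\big),$$
and let $t_1$ be the first time at which $\sup|G_t|=h^\eta$. Uniform expansion gives $t_1\le C\log(1/h)$. We claim that
$$\sup_{|u|\le1}|G_{t_1}(u)|\ge c_\eta h^\eta,\qquad|G_{t_1}(u)-G_{t_1}(u')|\le C_\eta h^\eta|u-u'|+2h.\tag{3.8}$$
Since the expansion need not be conformal, we prove this by polynomial approximation along the orbit, in the spirit of Yomdin [22].

There is $C_*$ such that $\|D^j\Phi^t\|\le C_je^{C_*jt}$ for all $j\ge1$ and $t\ge0$. Divide $[0,t_1]$ into intervals of length at most $\eta\log(1/h)/(2C_*)$. Their number is bounded by some $n_\eta$ independent of $h$.

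Consider the flow map across one interval, in normal coordinates along the orbit of $x_0$, on the ball of radius $2h^\eta$. It has Lipschitz constant at most $Ch^{-\eta/2}$. It differs from its Taylor polynomial of degree $d$ by at most $C_dh^{\eta(d+1)/2}$. Likewise, $G_0$ differs from its Taylor polynomial by at most $C_dh^{d+1}$.

Compose these polynomials. By induction, the error after $j$ intervals is at most $C_{d,\eta}h^{\eta(d+1-j)/2}$. Choose $d$ with $\eta(d+1-n_\eta)/2\ge2$. All the errors are then at most $h$, so the approximations stay in the balls where the estimates apply. Thus $G_{t_1}$ is within $h$ of a polynomial whose degree is bounded independently of $h$. Equivalence of norms on such polynomials proves (3.8).

*Step 2: many disjoint tubes.* Put $u_0=0$. By (3.8) and continuity, there are $u_1,\dots,u_{\ell^2}$ in the unit ball with $|G_{t_1}(u_i)|=ic_\eta h^\eta/\ell^2$. The points $y_i=\Phi^{t_1}\iota(u_i)$ lie on one local unstable manifold. So the orbit segments $\Phi^{[0,t_0]}y_i$ are at mutual distances at least $c\,c_\eta h^\eta/\ell^2$, which is much larger than $\rho$.

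Let $f_i\in\mathcal F$ correspond to a net point within $\rho$ of $y_i$. The $f_i$ have disjoint supports, so
$$\sum_if_i\le1.\tag{3.9}$$

*Step 3: slabs.* Fix a smooth function $\psi\ge0$ supported in the unit ball of $E^u(x_0)$ and equal to $1$ on the ball of radius $1/2$. Choose $C'$ so that $B(x_0,h)\subset\{|u|,|w|\le C'-1\}$. Let $\zeta$ be a cutoff equal to $1$ for $|w|\le C'$ and supported in $|w|\le2C'$. Choose $C_0$ so that $\{|u|\le2,\ |w|\le3C'\}\subset B(x_0,C_0h)$. Define
$$\psi_i(u,w)=\psi\big((u-u_i)/\rho\big)\,\zeta(w),\qquad0\le i\le\ell^2.$$

In any bounded region of these coordinates, local unstable manifolds are graphs over $u$ with slope $O(h^\alpha)$. Each one that meets $B(x_0,h)$ has $\zeta=1$ over $|u|\le2$. Each one that meets $\operatorname{supp}\psi_i$ lies in $B(x_0,C_0h)$ over $|u|\le2$. The bounds on the conditional densities and (3.7) therefore give
$$c\rho^{\dim E^u}a\le\mu(\psi_i)\le C\rho^{\dim E^u}a.\tag{3.10}$$

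Let $z\in\Lambda\cap\operatorname{supp}\psi_i$ with $i\ge1$. Its local weak stable manifold is a graph over $w$ with slope $O(h^\alpha)$. It therefore contains a point $\iota(u')$ with $|u'-u_i|\le\rho+Ch^\alpha$, and the forward orbits of $z$ and $\iota(u')$ stay within $Ch$ of each other. By (3.8),
$$\operatorname{dist}(\Phi^{t_1}z,y_i)\le C_\eta h^{3\eta}\le\rho.$$
Hence $f_i(\Phi^tz)=1$ for $t\in[t_1,t_1+t_0]$. For $A$ large we have $T^+\ge t_1+t_0$, and so
$$I_{f_i,\ell}\ge t_0-C\ell\,\mu(f_i)\quad\text{on }\Lambda\cap\operatorname{supp}\psi_i.$$

On the other hand, (3.9) gives $\sum_i\mu(f_i)\le1$ and $\sum_i\max(I_{f_i,\ell},0)\le C\ell$. Among the $\ell^2$ indices there is consequently one for which both
$$\mu(f_i)\le3\ell^{-2}\qquad\text{and}\qquad\int\psi_0I_{f_i,\ell}\,d\mu\le C\ell^{-1}\mu(\psi_0).$$
Fix this $i$ and put $f=f_i$. By (3.10), for small $h$,
$$\int(\psi_i-\psi_0)\,I_{f,\ell}\,d\mu\ge c\,h^{2m\eta}a.\tag{3.11}$$

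*Step 4: the perturbation.* Define
$$X=\zeta(w)\Big(\int_0^1\psi\big((u-tu_i)/\rho\big)\,dt\Big)\,u_i\cdot\partial_u .$$
The coordinate vectors have length of order $h$, so $\|X\|_j\le Ch(h\rho)^{-j}$. The divergence of $X$ in the variables $u$ is $\psi_0-\psi_i$. Since $P^u$ varies by $O(h^\alpha)$ on $\Lambda\cap B(x_0,C_0h)$, on this set we have
$$-\operatorname{tr}(P^u\nabla X)=\psi_i-\psi_0+O(h^{\alpha-2\eta}).$$
By (3.3) and (3.7), $L_V^fX$ differs from the left side of (3.11) by at most
$$C\ell\,\big(h^{\alpha-2\eta}+h^{1-6\eta}\big)\,a+e^{-c\ell}h^{-C}.$$
This is $o(h^{2m\eta}a)$ when $\eta<\eta_0$ and $A$ is large. ∎

### 3.4. Lower bounds for the modulus

Let $\omega_V^\infty$ be defined like $\omega_V$, with the constraint $\|X\|_0\le\varepsilon$ in place of $\|X\|_{\mathbb H}\le\varepsilon$.

**Proposition 3.4.** *Let Assumptions 1 and 2 hold.*

1. *For the invariants of order zero, $\limsup_{\varepsilon\to0}\varepsilon^{-2\beta}\omega_V(\varepsilon)=\infty$ for every $\beta>\theta_0(\pi_V)$.*
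2. *If $V$ is $C^\infty$, there is a meager linear subspace $\mathcal E\subset C^\infty(\mathcal M)$ such that the same holds for $\mu_W(f)$ whenever $f\notin\mathcal E$ and $\beta>\theta_1(\mu_V)$.*
3. *If $V$ is $C^\infty$, there is a meager linear subspace $\mathcal E'$ such that $\limsup_{\varepsilon\to0}\varepsilon^{-2\beta}\omega_V^\infty(\varepsilon)=\infty$ for $\mu_W(f)$ whenever $f\notin\mathcal E'$ and $\beta>(s-1)/(2s)$.*

*Proof.* We first select balls. Fix $q\ge1$, $C_0\ge2$ and an $h$-net $\{y_i\}$ of the support of $\pi=\pi_V$. We have $\sum_i\pi(B(y_i,C_0h))^q\le CZ_q(h)$. So for large $C_1$, the indices with $\pi(B(y_i,C_0h))>\frac12C_1\pi(B(y_i,h))$ contribute at most half of $Z_q(h)$. The balls of mass less than $h^{2m}$ contribute $o(Z_q(h))$, because $Z_q(h)\ge ch^{m(q-1)}$.

Sort the remaining balls into dyadic mass classes, and take the class that contributes most. Pass to a fixed fraction of it whose enlargements $B(y_i,C_0h)$ are disjoint. We obtain $M$ balls that satisfy (3.7) for $\pi$ with a common $a$, and
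$$Ma^q\ge c\,Z_q(h)/\log(1/h).\tag{3.12}$$

Now let $\theta=\theta_k(\pi)$ and $q=1/(1-\theta)$. Let $h\to0$ along a sequence that realizes the lower limit defining $D_q$. Put $\varepsilon^2=Mh^{2s+m}$, so that $\varepsilon\le Ch^s$. By (3.12) and (1.1),
$$h^{s-k}Ma=h^{s-k}M^\theta(Ma^q)^{1/q}\ge M^\theta h^{s-k+\theta D_q+o(1)}=\varepsilon^{2\theta}h^{o(1)}.\tag{3.13}$$

(1) Let $\psi$ be a sum of nonnegative bump functions at scale $h$, one for each selected ball and equal to $1$ on it. The field $ch^s\psi V$ is admissible for $\omega_V(\varepsilon)$. Now (3.4) and (3.13) give $\omega_V(\varepsilon)\ge\varepsilon^{2\theta}h^{o(1)}$.

(2) Write $\omega_V^f$ for the modulus of $\mu_W(f)$. For $\beta>\theta$, let
$$\mathcal E_\beta=\Big\{f:\sup_{0<\varepsilon\le1}\varepsilon^{-2\beta}\omega^f_V(\varepsilon)<\infty\Big\}.$$
Each $\omega_V^f(\varepsilon)$ is a continuous seminorm in $f$, so $\mathcal E_\beta$ is a linear subspace. Suppose that it is not meager. The Banach–Steinhaus theorem then gives $j$ and $C$ with
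$$\omega_V^f(\varepsilon)\le C\|f\|_j\,\varepsilon^{2\beta}\qquad\text{for all }f\text{ and all }\varepsilon\le1.\tag{3.14}$$

Apply Lemma 3.3 to the selected balls. At least $cMh^{2m\eta}$ of them share the same $f\in\mathcal F$. Add their fields and multiply the sum by $ch^{s-1+2s\eta}$. The resulting field $X$ satisfies
$$\|X\|_s\le1,\quad\|X\|_0\le h^s,\quad\|X\|_{\mathbb H}\le\varepsilon,\quad L_V^fX\ge c\,h^{s-1+(2s+4m)\eta}Ma.\tag{3.15}$$
Combining (3.13)–(3.15) gives
$$h^{(2s+4m+2j)\eta+o(1)}\le C\varepsilon^{2(\beta-\theta)}\le Ch^{2s(\beta-\theta)},$$
which is false for small $\eta$. So each $\mathcal E_\beta$ is meager. These spaces increase as $\beta\downarrow\theta$, and their union $\mathcal E$ is a meager linear subspace.

(3) Use (3.12) with $q=1$, so that $Ma\ge c/\log(1/h)$. Repeat the argument of (2), using the bound $\|X\|_0\le h^s$ in (3.15) and taking $\varepsilon=h^s$. ∎

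## 4. Data-driven formulation

The estimator uses $\mathcal M$, $p$, $s$, $\sigma$ and the region $U$. For a period it also uses a neighborhood that isolates the orbit. It uses neither $V$ nor the Rényi dimensions. We split the data into two halves.

### 4.1. The pilot field

Put $\bar h=h_N\log N$. On each ball of radius $2\bar h$ about a $\bar h$-net of $\mathcal M$, fit a polynomial field of degree $s-1$ to the first half of the data by least squares. Glue the fits with a partition of unity at scale $\bar h$ to obtain a field $\hat V$.

This is standard local polynomial regression [20, 21]. Each ball contains of order $N\bar h^m\gg\log N$ points. With probability tending to one, all the normalized Gram matrices are therefore well conditioned, and every fit is within
$$C\bar h^s+C\sigma\sqrt{\log N/(N\bar h^m)}\le C\bar h^s$$
of the Taylor polynomial of $W$. Hence, with probability tending to one uniformly over $W\in\mathcal N_N(V,R)$,
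$$W-\hat V\text{ is }\bar h\text{-small}.\tag{4.1}$$

### 4.2. Correction in the SEC frame

For a sufficiently large fixed $J$, the fields $B_{ij}=\phi_i\nabla\phi_j$, with $i\ge0$ and $1\le j\le J$, form a frame of $\mathbb H$ [3]. In particular, their span is dense. For $K\in\mathbb H$ define
$$\mathcal J(K)=\sup_{\|X\|_s\le1}\big|L_{\hat V}X-\langle K,X\rangle_{\mathbb H}\big|+\varepsilon_N\|K\|_{\mathbb H}.$$
Enumerate the finite rational combinations of the $B_{ij}$. Let $K=\sum b_{ij}B_{ij}$ be the first one with $\mathcal J(K)\le\inf\mathcal J+\varepsilon_N$.

From the $N'$ points in the second half of the data, compute the empirical SEC coefficients of the residual,
$$\hat R_{ij}=\frac1{N'}\sum_n\frac{\langle B_{ij}(x_n),\,v_n-\hat V(x_n)\rangle}{p(x_n)}.$$
The estimator is
$$\hat\Theta_N=\Theta(\hat V)+\sum_{i,j}b_{ij}\hat R_{ij}.\tag{4.2}$$
If $\Theta$ is not defined near $\hat V$, we put $\hat\Theta_N=0$. To estimate $\mu_W$, we apply (4.2) to each observable $\phi_i/\|\phi_i\|_3$.

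## 5. Convergence analysis

### 5.1. Minimax exponents

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

1. *For each invariant in Table 1, the estimator (4.2) attains every $\beta<\theta_k(\pi_V)$ at $V$. For the SRB measure it attains every $\beta<\theta_1(\mu_V)$.*
2. *For the topological entropy and for the period of a closed orbit in $\Lambda$, the minimax exponent at $V$ equals $\theta_0(\pi_V)$.*
3. *If $V$ is $C^\infty$, the minimax exponent of the SRB measure at $V$ equals $\theta_1(\mu_V)$. So does that of $\mu_W(f)$, for every $f$ outside a meager linear subspace $\mathcal E\subset C^\infty(\mathcal M)$.*
4. *Let $V$ be $C^\infty$, let $f\notin\mathcal E$, and put $V_t=V/(1+tf)$ for $|t|<1/\|f\|_0$. For each of $\chi^+$ and $\chi^-$, the minimax exponent at $V_t$ equals $\theta_1(\mu_{V_t})$ for all but at most one value of $t$.*

We prove the theorem in the next three subsections.

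#### 5.1.1. Upper bound

By the definition of the modulus,
$$|L_{\hat V}X|\le\omega_{\hat V}(\varepsilon_N)\max\big(\|X\|_s,\ \|X\|_{\mathbb H}/\varepsilon_N\big).$$
View $L_{\hat V}$ as a functional on the diagonal of $C^s\times\mathbb H$, equipped with this maximum norm, and extend it by the Hahn–Banach theorem. The second component of the extension is represented by an element of $\mathbb H$, which shows that $\inf\mathcal J\le\omega_{\hat V}(\varepsilon_N)$.

Assume (4.1). Then $\hat V-V$ is $\bar h$-small, and so is every field admissible for $\omega_{\hat V}(\varepsilon_N)$. By (3.6),
$$\mathcal J(K)\le\omega_V(\varepsilon_N)+C\varepsilon_N.$$

Condition on the first half of the data and put $Y=W-\hat V$. The correction term in (4.2) has mean $\langle K,Y\rangle_{\mathbb H}$. By (3.6), the bias of $\hat\Theta_N$ is at most
$$|L_{\hat V}Y-\langle K,Y\rangle_{\mathbb H}|+C\varepsilon_N\le C\mathcal J(K)+C\varepsilon_N.$$
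Its variance is at most
$$C\|K\|_{\mathbb H}^2\,\frac{\sigma^2+\bar h^{2s}}N\le C(\log N)^{2s}\mathcal J(K)^2.$$
The conditional root mean square error is thus at most $C(\log N)^s(\omega_V(\varepsilon_N)+\varepsilon_N)$. Proposition 3.2 and Chebyshev's inequality prove part 1 for scalar invariants.

For SRB averages, the constants are uniform over $\|f\|_3\le1$. Sobolev embedding and Weyl's law give $\sum_i(1+\lambda_i)^{-m-4}\|\phi_i\|_3^2<\infty$. Summing the mean square errors proves part 1 for the SRB measure.

#### 5.1.2. Lower bound

Let $\Theta$ be an invariant covered by part 1 or 2 of Proposition 3.4, and let $\theta=\theta_k(\pi_V)$. Fix $\eta>0$ and $\beta>\theta$ with $2\beta<1+\kappa$. Put
$$h=h_N^{1+\eta},\qquad\varepsilon=h^{s+m/2}=\varepsilon_N^{1+\eta}.$$
The modulus is monotone, and consecutive values of $\varepsilon$ have bounded ratios. So $\omega_V(\varepsilon)\ge\varepsilon^{2\beta}$ for infinitely many $N$, and we consider only these $N$. For them, the remainder in (3.6) is $o(\omega_V(\varepsilon))$.

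Choose a field $X$ admissible for $\omega_V(\varepsilon)$ with $\Delta:=L_VX\ge c\,\omega_V(\varepsilon)$. It is $h$-small. We construct two possibly random fields $W_0,W_1\in\mathcal N_N(V,R)$, with $R$ independent of $N$, such that:

- (a) each of the events $\Theta(W_0)\le\Theta(V)+0.2\Delta$ and $\Theta(W_1)\ge\Theta(V)+0.8\Delta$ has probability at least $0.9$;
- (b) the total variation distance between the two resulting laws of the data tends to zero.

An estimator whose error is below $0.3\Delta$ with probability tending to one would, by (a), distinguish these laws. That contradicts (b). So the minimax exponent is at most $(1+\eta)\beta$, and we let $\eta\to0$ and $\beta\to\theta$.

*Noisy samples.* Take $W_0=V$ and $W_1=V+X$. Property (a) follows from (3.6). The Kullback–Leibler divergence is at most $CN\varepsilon^2/\sigma^2=CN^{-\eta}/\sigma^2$, which gives (b).

*Exact samples.* Here we hide $X$ behind a random field at scale $h$. Take a partition of unity subordinate to the balls $B(y,2h)$ about an $h$-net of $\mathcal M$. Color the net with boundedly many colors so that the cells $Q=B(y,3h)$ of each color are disjoint. Replace $X$ by a constant multiple of its part in one color. Since $X$ is $h$-small, the color and the constant can be chosen so that $X$ remains admissible and $\Delta\ge c\,\omega_V(\varepsilon)$.

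Fix an integer $d>1/\eta$ and a basis $(P_b)$ of the $\mathbb R^m$-valued polynomials of degree at most $d$. On each cell $Q$ of the chosen color, let $u$ denote normal coordinates divided by $h$. Let $\psi(u)$ be a cutoff supported in $Q$ and equal to $1$ on $B(y,2h)$. Let $Y_{Q,b}$ be the field with components $h^s\psi(u)P_b(u)$ in normal coordinates. Put
$$Y=\sum_{Q,b}t_{Q,b}Y_{Q,b},\qquad W_0=V+c_0Y,\qquad W_1=V+c_0Y+X,$$
where the $t_{Q,b}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. The field $Y$ is always $h$-small.

If $\sum a_{Q,b}^2=1$, then $\sum a_{Q,b}Y_{Q,b}$ has $C^s$ norm at most $C$ and Hodge norm at most $C\varepsilon$. Therefore
$$\mathbb E(L_VY)^2\le\sum_{Q,b}(L_VY_{Q,b})^2\le C\omega_V(\varepsilon)^2.$$
For a small constant $c_0$, Chebyshev's inequality and (3.6) give (a).

To prove (b), note that $Nh^m=N^{-\eta}$. The probability that some cell contains more than $d$ sample points is at most $CN^{1-\eta d}$, which tends to zero. Condition on locations for which this does not happen. In a cell $Q$ whose sample points $x_i$ have rescaled coordinates $u_i$, form the interpolating polynomial
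$$P_Q(u)=h^{-s}\sum_iX(x_i)\prod_{j\ne i}\frac{(u-u_j)\cdot(u_i-u_j)}{|u_i-u_j|^2}.$$
Then $h^s\psi P_Q=X$ at every sample point in $Q$, because $X$ vanishes wherever $\psi\ne1$.

The data from $W_1$ are thus the data from $W_0$ after shifting $(t_{Q,b})_b$ by $c_0^{-1}$ times the coefficient vector of $P_Q$. The square root of the density of $t_{Q,b}$ is Lipschitz and compactly supported. So the conditional squared Hellinger distance is at most
$$Ch^{-2s}\sum_Q\sum_{x_i\in Q}|X(x_i)|^2\prod_{x_j\in Q,\,j\ne i}|u_i-u_j|^{-2}.$$

Given which points fall in $Q$, their rescaled coordinates are independent with bounded densities. Since $m\ge3$, the function $|u|^{-2}$ is locally integrable. The expectation of the last display, on the event that no cell has more than $d$ points, is therefore at most
$$Ch^{-2s}N\|X\|_{\mathbb H}^2\le CNh^m\longrightarrow0.$$
This proves (b).

An estimator of $\mu_W$ in the norm $\|\cdot\|_*$ yields an estimator of $\mu_W(f)$ with the same rate. Parts 2 and 3 follow.

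#### 5.1.3. Lyapunov exponents

Let $\chi$ be $\chi^+$ or $\chi^-$, and put $W_t=W/(1+tf)$. This time change multiplies the SRB measure by a smooth positive density, so $\theta_1(\mu_{V_t})=\theta_1(\mu_V)$. It divides the Lyapunov exponents by the mean of $1+tf$:
$$\chi(W_t)=\frac{\chi(W)}{1+t\mu_W(f)}.$$
For $t\ne t'$ it follows that
$$\mu_W(f)=\frac{\chi(W_{t'})-\chi(W_t)}{t\chi(W_t)-t'\chi(W_{t'})}.$$
The denominator is bounded away from zero for $W$ near $V$.

Data for $W_t$ and $W_{t'}$ can be simulated from data for $W$. With exact samples we divide by $1+tf$ or $1+t'f$. With noisy samples we start from a smaller positive noise level, divide, and add independent noise. Moreover, $W\in\mathcal N_N(V,R)$ implies $W_t\in\mathcal N_N(V_t,R')$ for some $R'$.

So if an exponent larger than $\theta_1(\mu_V)$ were attainable for $\chi$ at both $V_t$ and $V_{t'}$, one would be attainable for $\mu_W(f)$ at $V$. This contradicts part 3. Together with part 1, this proves part 4 and completes the proof of Theorem 5.1. ∎

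**Remark 5.2.** An accurate vector field alone does not guarantee these rates. Let $V$ be smooth and $f\notin\mathcal E'$. By Proposition 3.4(3) and (3.6), along a sequence $h\to0$ there are fields $W$ with $\|W-V\|_s\le1$ and $\|W-V\|_0\le h^s$ such that $|\mu_W(f)-\mu_V(f)|\ge h^{s-1+o(1)}$. Knowing only that a model has the optimal error $h_N^s$ thus guarantees at most the exponent $(s-1)/(2s+m)$, which is smaller than $\theta_1(\mu_V)$.

### 5.2. Choosing the sample locations

**Theorem 5.3.** *Let $V$ be $C^\infty$, let Assumptions 1 and 2 hold, and let $\sigma>0$. Suppose that in Assumption 3 each location $x_n$ may instead be chosen as a randomized function of the earlier data. Then the minimax exponent of the SRB measure at $V$, optimized over these choices, is $(s-1)/(2s)$. The same holds for $\mu_W(f)$ when $f\notin\mathcal E'$.*

*Proof.* Draw the first half of the locations uniformly and construct $\hat V$. Put $h=N^{-1/(2s)}$, and draw the second half from the density
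$$\hat p=\frac1{2\nu(\mathcal M)}+\frac12\int\frac{\mathbf 1_{B(x,h)}}{\nu(B(x,h))}\,d\mu_{\hat V}(x).$$
By (3.5) and the Cauchy–Schwarz inequality,
$$\int(|X|+|\nabla X|)\,d\mu_{\hat V}\le C\big(h^{-1}\|X\|_{L^2(\hat p\nu)}+h^{s-1}\|X\|_s\big).$$
So by (3.1), the modulus of $L_{\hat V}$ at $N^{-1/2}$, computed with $L^2(\hat p\nu)$ in place of $\mathbb H$, is at most $CN^{-(s-1)/(2s)}\log N$.

Choose $K$ as in Section 4.2, using this Hilbert space. Take as correction the sample mean of $\langle K(x_n),v_n-\hat V(x_n)\rangle$. The bias and variance calculations of Section 5.1.1 give the upper bound.

For any rule for choosing the locations, the Kullback–Leibler divergence between the data from $V$ and from $V+X$ is at most $N\|X\|_0^2/(2\sigma^2)$. The two-point argument of Section 5.1.2 therefore applies with $\omega_V^\infty$ in place of $\omega_V$. Proposition 3.4(3) gives the lower bound. ∎

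## 6. Examples

In this section $\sigma>0$, so that the exponent $\theta$ corresponds to the rate $N^{-\theta}$.

The SRB measure satisfies $\mu(B(x,h))\le Ch^{1+\dim E^u}$. Hence $D_q\ge1+\dim E^u$, and
$$\frac{s-1}{2s+\dim E^s}\le\theta_1(\mu_V)\le\frac{s-1}{2s}.$$
For a closed orbit $D_q=1$, so its period has exponent $s/(2s+m-1)$.

### 6.1. Volume-preserving Anosov flows

Here $D_q(\mu_V)=m$ and $\theta_1=(s-1)/(2s)$. This covers geodesic flows of closed negatively curved manifolds. The competing fields $W$ need not preserve volume. Choosing the sample locations does not improve the exponent in this case.

### 6.2. A suspended solenoid

Consider the suspension of the solenoid map
$$(\vartheta,z)\mapsto\big(2\vartheta,\ z/4+e^{i\vartheta}/2\big),$$
realized as an attractor in a closed 4-manifold. Its SRB measure gives mass of order $h^{5/2}$ to every $h$-ball centered on the attractor. So $D_q=5/2$ for all $q$, and for $s\ge5$,
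$$\theta_1=\frac{s-1}{2s+3/2}.$$
The exponent for the vector field is $s/(2s+4)$. The SRB measure is harder to learn than the field for $5\le s\le7$, and easier for $s\ge9$.

### 6.3. Three-dimensional flows

When $m=3$, the numbers $\chi^+$, $0$ and $\chi^-$ form the whole Lyapunov spectrum. Let $\lambda^u$ and $\lambda^s$ be the infinitesimal logarithmic growth rates along $E^u$ and $E^s$. By [18],
$$D_q(\mu_V)=2+\frac{T(q)}{q-1},$$
where $T(q)$ is the number for which the potential $-q\lambda^u-T(q)\lambda^s$ has zero pressure. The minimax exponent is thus determined by a pressure equation.

## 7. Discussion

For uniformly hyperbolic attractors, Theorem 5.1 gives a quantitative answer to the question raised in [7] about reconstructing global properties. Each invariant in Table 1 responds to the vector field through one invariant measure. The multifractal structure of that measure and the order of the invariant fix the rate.

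The results have several limits. They identify exponents, not constants or logarithmic factors, and the lower bounds are proved along a subsequence of sample sizes. The estimator needs the manifold and a trapping region, whereas the method of [7] learns the geometry from the data. We have not bounded its computational cost. When $E^u$ or $E^s$ has dimension greater than one, our upper bounds concern sums of Lyapunov exponents rather than individual exponents.

The sampling model also matters. As in [7], the locations have a smooth density on $\mathcal M$, and we take this density to be independent of the field. Locations drawn from the unknown SRB measure would themselves carry information about it.

The main open case is that of attractors without uniform hyperbolicity, such as the Lorenz attractor. Proposition 3.1 does not apply there, and we do not know whether (1.1) remains valid.

## Appendix A. Proof of Proposition 3.1

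### A.1. Symbolic description

By [4, 5], the flow on $\Lambda$ is coded by a suspension over a mixing subshift of finite type $(\Sigma,\mathsf S)$. The coding uses finitely many smooth discs transverse to $V$, on which we fix charts.

For $W$ near $V$ and $\xi\in\Sigma$, let $P_j$ be the transition map of $W$ from disc $\xi_j$ to disc $\xi_{j+1}$. By hyperbolicity, the equations $z_{j+1}=P_j(z_j)$, $j\in\mathbb Z$, have a uniformly invertible linearization on bounded sequences. The implicit function theorem gives a unique solution near the orbit of $V$ coded by $\xi$. These solutions code the attractor of $W$.

Put $A=DP_0(z_0)$, and let $\bar E^u\oplus\bar E^s$ be the hyperbolic splitting of the tangent space of the disc at $z_0$. Let $\tau(\xi)$ be the transition time, and define
$$\varphi(\xi)=\log\big|\det(A|_{\bar E^u})\big|,\qquad F(\xi)=\int_0^{\tau(\xi)}f(\Phi_W^tz_0)\,dt.$$
The SRB measure is the suspension of the Gibbs state $\gamma$ of $-\varphi$ [5]. Thus
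$$\mu_W(f)=\gamma(F)/\gamma(\tau),\qquad\chi^+=\gamma(\varphi)/\gamma(\tau),\qquad\chi^-=\mu_W(\operatorname{div}W)-\chi^+.\tag{A.1}$$
For the last formula we also allow $f=\operatorname{div}W$ in the definition of $F$.

The topological entropy is the number $H$ for which $-H\tau$ has zero pressure. The Gibbs state of that potential suspends to the measure of maximal entropy. The period of a closed orbit is a fixed multiple of the sum of $\tau$ over a periodic sequence.

We use the following facts from thermodynamic formalism [17]. Pressure is analytic on each Hölder space over $\Sigma$, and its derivative is the Gibbs state. When the potential moves in a direction $g$, the derivative of $\gamma(F)$ is
$$\sum_{j\in\mathbb Z}\operatorname{Cov}_\gamma(g,F\circ\mathsf S^j).$$
The second derivative is the corresponding double sum of third cumulants. The terms of these sums decay exponentially in the indices. The bounds are proportional to the Hölder norms involved and are uniform for bounded sets of potentials.

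### A.2. Second derivatives

The transition maps and times are jointly $C^s$ in the field and the point. Differentiating the variational equations and the equations for $(z_j)$ gives, uniformly in $\xi$ and $j$,
$$|\partial_Xz_j|\le C\|X\|_0,\qquad|\partial_X\partial_Yz_j|\le C\big(\|X\|_0\|Y\|_1+\|X\|_1\|Y\|_0\big).$$
The matrices $DP_j(z_j)$ involve one more spatial derivative. The space $\bar E^u$ is a smooth function of the bounded sequence of these matrices, since it is the fixed point of a uniformly contracting graph transform. Hence $\mathbf d=(\tau,\varphi,F,\bar E^u)$ satisfies
$$|\partial_X\mathbf d|\le C\|X\|_1,\qquad|\partial_X\partial_Y\mathbf d|\le C\sum_{i=0}^2\|X\|_i\|Y\|_{2-i}.\tag{A.2}$$
Since $s\ge4$ and $f\in C^3$, the second derivative of $W\mapsto\mathbf d(\xi)$ is Lipschitz for the $C^s$ norm, uniformly in $\xi$.

If $\xi$ and $\xi'$ agree on $[-j,j]$, hyperbolicity gives $|\mathbf d(\xi)-\mathbf d(\xi')|\le Ce^{-cj}$, uniformly in $W$. Interpolate in the variable $W$ between this bound and the Lipschitz bound, starting from a slightly larger set of fields. The first two derivatives of the difference are then $O(e^{-cj/3})$. So $W\mapsto\mathbf d$ is $C^2$, with bounded derivatives, into a fixed Hölder space over $\Sigma$.

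Now differentiate (A.1) and the pressure equation twice. In each sum of covariances or cumulants, bound the terms with indices at most $\ell$ in absolute value by (A.2). Bound the other terms by exponential decay. Integrating along the segment from $W$ to $W+Y$ gives (3.2). For a period, (3.2) is immediate from (A.2).

### A.3. First derivatives

A dot denotes $\partial_X$. Use flow-box coordinates $(t,z)\mapsto\Phi^t_W(z)$ starting from disc $\xi_0$, and let $X'$ be the $z$-component of $X$. In these coordinates,
$$\partial_XP_0(z)=DP_0(z)\bar X(z),\qquad\bar X(z)=\int_0^{\tau(z)}X'(t,z)\,dt.$$
Solving the linearized orbit equations along the stable and unstable directions gives
$$|\bar X(z_0)|+|\dot z_0|+|\dot\tau|\le Ce(\xi),\qquad e(\xi):=\sum_{j\in\mathbb Z}e^{-c|j|}\int_0^{\tau(\mathsf S^j\xi)}|X(\Phi_W^tz_j)|\,dt.\tag{A.3}$$
For fixed $f$ we also have $|\dot F|\le C\|f\|_1e(\xi)$. For $f=\operatorname{div}W$ there is an additional term $\int_0^\tau\operatorname{div}X\,dt$.

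The integral of $e$ against a shift-invariant probability measure is at most $C\pi(|X|)$, where $\pi$ is the suspension of that measure. The derivatives of a period and of $H$ are constant multiples of the integral of $\dot\tau$ against the shift measure that suspends to their carrier. This proves (3.1) for order zero.

If $X=\psi W$, the orbits do not move and $\dot\tau=-\int_0^\tau\psi\,dt$. This gives (3.4).

It remains to compute $\dot\varphi$. Let $\bar P^u$ be the projection onto $\bar E^u$ along $\bar E^s$. Write the perturbed unstable space as a graph over $\bar E^u$ with values in $\bar E^s$, and compute determinants after applying $\bar P^u$. This changes $\varphi$ by a Hölder coboundary. The derivative of the graph does not contribute, because $A$ preserves the stable bundle. So, up to a coboundary,
$$\dot\varphi=\operatorname{tr}(\bar P^uA^{-1}\dot A)=\operatorname{tr}(\bar P^uD\bar X)+O(e).\tag{A.4}$$

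Along the orbit segment, $E^u=\{(l_\xi(v),v):v\in\bar E^u\}$ in flow-box coordinates, for a linear form $l_\xi$. Consequently
$$\operatorname{tr}(P^uDX)=\operatorname{tr}(\bar P^uD_zX')+l_\xi(\bar P^u\partial_tX').$$
The change to the next flow box is $(t,z)\mapsto(t-\tau(z),P_0(z))$, so $l_{\mathsf S\xi}(Av)=l_\xi(v)-d\tau(v)$. Also,
$$D\bar X=\int_0^\tau D_zX'\,dt+X'(\tau,z_0)\otimes d\tau.$$
With $b(\xi)=l_\xi(\bar P^uX'(0,z_0))$, these three identities give
$$\int_0^\tau\operatorname{tr}(P^uDX)\,dt=\operatorname{tr}(\bar P^uD\bar X)+b\circ\mathsf S-b.$$

Coordinate and covariant derivatives of $X$ differ by $O(|X|)$. By (A.4), $\dot\varphi$ is therefore cohomologous to $G+E$, where
$$G(\xi)=\int_0^\tau\operatorname{tr}(P^u\nabla X)(\Phi_W^tz_0)\,dt,\qquad|E|\le Ce.$$
The functions $\dot\varphi$ and $G$ and the coboundaries all have Hölder norm at most $C\|X\|_s$. Hence so does $E$.

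Put $\tilde F=F-\mu_W(f)\tau$, so that $\gamma(\tilde F)=0$. Coboundaries do not contribute to the covariance sum. Differentiating (A.1) gives
$$\gamma(\tau)\,L^f_WX=\gamma\big(\dot F-\mu_W(f)\dot\tau\big)-\sum_{j\in\mathbb Z}\gamma\big((G+E)\,\tilde F\circ\mathsf S^j\big).\tag{A.5}$$
The terms with $|j|>\ell$ sum to $O(e^{-c\ell}\|f\|_3\|X\|_s)$. By (A.3), the first term and the remaining terms containing $E$ are $O(\ell\|f\|_3\,\mu_W(|X|))$.

Finally, $\sum_{|j|\le\ell}\tilde F\circ\mathsf S^j$ is the integral of $f-\mu_W(f)$ over an orbit segment that extends for a time of order $\ell$ in both directions. The coding is one-to-one almost everywhere, so this defines $I_{f,\ell}$ as a function on the attractor. The terms containing $G$ then sum to
$$-\gamma(\tau)\int\operatorname{tr}(P^u\nabla X)\,I_{f,\ell}\,d\mu_W.$$
This proves (3.3), and with it (3.1) for SRB averages.

For $\chi^\pm$, apply (A.5) with $F=\varphi$ and with $f=\operatorname{div}W$. The additional contributions to $\gamma(\dot F)$ are at most $C\mu_W(|X|+|\nabla X|)$, so (3.1) holds in these cases too. ∎
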